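# Distinctive-Shells: A Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**—The main theorem of shell theory, due to Lin et al., says that a generator in a high dimensional hierarchy has a shell which carries its own instances and misses all others by a predictable gap. We prove this theorem from one identity, which treats generators and data-points alike. Its error term is a conditional average of a single pairwise distance, and averaging cannot increase variance. One elementary variance estimate therefore gives the shell, the gap and the sign of the gap. The proof is self-contained, uses weaker hypotheses than the original, and bounds the error in finite dimensions.

**Index Terms**—shell theory, high dimension, hierarchical models, conditional expectation, separability

## 1 Introduction

How far is a dog from the class of cats? We could measure its distance to the average cat, or we could average its distances to individual cats. For squared distances, the two answers differ by exactly the variance of the cats. This holds in every dimension and needs no limit theorem.

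Shell theory [1] concerns the first answer. Its main result, Theorem 3 of [1], predicts the distance from any data-point to the center of a class. Yet the second answer is easier to control, because it is an average of distances between identically distributed points. This suggests a proof in three steps:

- Regard a data-point as a generator with zero variance;
- Given two generators, draw a point from each, and observe that the points are independent draws from the most recent common ancestor;
- Average their squared distance with the two generators held fixed.

The outcome is one identity. If $p$ and $q$ have most recent common ancestor $c$, their means and average variances satisfy

$$v_p+v_q+d^2(\boldsymbol\mu_p-\boldsymbol\mu_q)\approx 2v_c .$$

Its special cases are the three theorems of [1].

**Pairwise distance:** Take $p$ and $q$ to be data-points.

**Mean-variance constraint:** Take $p$ to be an ancestor of $q$.

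**Distinctive-shells:** Take $p$ to be a generator and $q$ a data-point. Members and non-members of the class need no separate treatment.

In summary: results that were derived in stages are instances of one statement, whose proof takes two paragraphs.

### 1.1 Related Works

The theorem and the model belong to Lin et al. [1], with an earlier version by Lin [2, Sec. 3]. These are the simplest previous proofs known to us, and they follow the same route. A law of large numbers is applied to an ancestor and to a descendant. Matching the limits gives a mean-variance constraint, which is then substituted into a further limit. Sec. 4.1 compares this route with ours. Viewing two lineages as independent runs from their common ancestor is an idea of [1], [2]. So is deducing the sign of the gap from the mean-variance constraint.

Concentration of pairwise distances is older; see Beyer et al. [3] and Hall, Marron and Neeman [4]. Our variance estimate is the standard covariance count, used in this setting by Lin et al. [5]. For hierarchical data, Zubarev [6] shows that distances between data-points converge to an ultrametric. Gray et al. [7] recover a tree from dot products, assuming that the latent node vectors have mixing coordinates. Stochastic separation theorems [8] address the related question of linear separability.

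The remaining tools are also classical. Eq. (1) below is the formula for average linkage with squared distances (see, for example, [9, Sec. 7]). Reducing variance by conditioning is the Rao–Blackwell argument [10]. Our contribution is to combine them, so that an exact average replaces the limits taken at descendant generators.

## 2 Preliminaries

### 2.1 Mathematical Preliminaries

All objects may depend on the dimension $k$, and limits are taken as $k\to\infty$.

**Definition 1.**

- *For $\mathbf x\in\mathbb R^k$, $d^2(\mathbf x)=\|\mathbf x\|^2/k$.*
- *As in [1], $U\overset{a.s.}{=}V$ means that $P(|U-V|\ge\epsilon)\to0$ for every $\epsilon>0$.*
- *$U$ is **bounded away from zero** if $\lim_{\eta\downarrow0}\limsup_k P(U\le\eta)=0$. This implies $P(U>0)\to1$.*

*For a random vector $\mathbf Z\in\mathbb R^k$ with finite fourth moments:*

- *$\boldsymbol\mu_{\mathbf Z}=\mathbb E\mathbf Z$ is its mean and $v_{\mathbf Z}=\mathbb E\,d^2(\mathbf Z-\boldsymbol\mu_{\mathbf Z})$ is its average variance.*
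- *$K_{\mathbf Z}=\max_i\mathbb E(\mathbf Z[i]-\boldsymbol\mu_{\mathbf Z}[i])^4$.*
- *$N_{\mathbf Z}$ counts the ordered pairs $(i,j)$ for which $i=j$ or $\mathbf Z[i],\mathbf Z[j]$ are dependent.*
- *$h_{\mathbf Z}=K_{\mathbf Z}N_{\mathbf Z}/k^2$, and $\mathbf Z$ is **high dimensional** if $h_{\mathbf Z}\to0$.*

For independent $\mathbf X$ and $\mathbf Y$,

$$\mathbb E\,d^2(\mathbf X-\mathbf Y)=v_{\mathbf X}+v_{\mathbf Y}+d^2(\boldsymbol\mu_{\mathbf X}-\boldsymbol\mu_{\mathbf Y}).\tag{1}$$

To see this, expand the squared norm of $(\mathbf X-\boldsymbol\mu_{\mathbf X})-(\mathbf Y-\boldsymbol\mu_{\mathbf Y})+(\boldsymbol\mu_{\mathbf X}-\boldsymbol\mu_{\mathbf Y})$. All cross terms have mean zero.

### 2.2 Relation to the Original Assumptions

In [1], a high dimensional vector has finite fourth moments and finitely many pairwise dependencies. These bounds must be uniform over the coordinates, as they are in the proof of [5, Lemma 1]; see also Appendix A. They give $K_{\mathbf Z}=O(1)$ and $N_{\mathbf Z}=O(k)$, whether dependencies are counted in total or per coordinate. Hence $h_{\mathbf Z}=O(1/k)$, and Definition 1 includes the original setting.

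For unit-vector data, [1] omits the division by $k$. This amounts to applying Definition 1 to $\sqrt k\,\mathbf Z$.

## 3 Hierarchical Generative Process

The process of [1] lives on a rooted tree, whose internal nodes are generators and whose leaves are data-points. It obeys three rules:

1) Each node $p$ has a parameter $\theta_p$, which we take to include its level and its ancestors' parameters;
2) The children of a generator are drawn independently, from a distribution determined by that generator's parameter;
3) The children of the last layer of generators are points of $\mathbb R^k$.

Nodes are named by their positions in the tree. If the number of children is random, we draw an infinite list of children and retain an initial segment. The results below apply to every position in the full tree.

A *run from $p$* starts at $\theta_p$ and draws a child, then a child of that child, until it reaches a data-point $\mathbf A_p$. We write $\boldsymbol\mu_p,v_p,K_p,N_p,h_p$ for the quantities of Definition 1, computed for $\mathbf A_p$ given $\theta_p$. They are random because $\theta_p$ is. A run from a data-point $\mathbf a$ has no steps, so

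$$\boldsymbol\mu_{\mathbf a}=\mathbf a,\qquad v_{\mathbf a}=0.$$

We assume the process is high dimensional, meaning that $h_p\overset{a.s.}{=}0$ for each generator $p$. Every node counts as its own ancestor.

### 3.1 Distances Between Nodes

**Lemma 1.** *(**Common-Ancestor Identity**) Let $p,q$ be distinct nodes, each a generator or a data-point, with most recent common ancestor $c$. Then*

$$v_p+v_q+d^2(\boldsymbol\mu_p-\boldsymbol\mu_q)\overset{a.s.}{=}2v_c.\tag{2}$$

*More precisely, for every $k$ and $\epsilon>0$, the difference $e$ between the two sides satisfies*

$$P(|e|\ge\epsilon\mid\theta_c)\le 16h_c/\epsilon^2.\tag{3}$$

*Proof.* Condition on $\theta_c$. Make fresh, independent runs from $p$ and $q$, ending at $\mathbf X$ and $\mathbf Y$, and put $W=d^2(\mathbf X-\mathbf Y)$. The routes $c\to p\to\mathbf X$ and $c\to q\to\mathbf Y$ share no step, so $\mathbf X,\mathbf Y$ are independent copies of $\mathbf A_c$. Given also $\theta_p,\theta_q$, they are independent with the laws of $\mathbf A_p,\mathbf A_q$. Eq. (1) therefore gives

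$$\mathbb EW=2v_c,\qquad \mathbb E(W\mid\theta_p,\theta_q)=v_p+v_q+d^2(\boldsymbol\mu_p-\boldsymbol\mu_q).$$

Thus $e=\mathbb E(W-\mathbb EW\mid\theta_p,\theta_q)$, and Jensen's inequality gives $\mathbb Ee^2\le\operatorname{var}W$.

Now $W$ is the average of the $k$ terms $W_i=(\mathbf X[i]-\mathbf Y[i])^2$, and $\mathbb EW_i^2\le16K_c$ by the triangle inequality in $L^4$. If coordinates $i\ne j$ of $\mathbf A_c$ are independent, then $\mathbf X[i],\mathbf X[j],\mathbf Y[i],\mathbf Y[j]$ are mutually independent, so $\operatorname{cov}(W_i,W_j)=0$. Each of the other $N_c$ covariances is at most $16K_c$ by Cauchy–Schwarz. Hence $\operatorname{var}W\le16h_c$, and Chebyshev's inequality gives Eq. (3). Averaging over $\theta_c$ yields $P(|e|\ge\epsilon)\le\mathbb E\min(1,16h_c/\epsilon^2)\to0$. □

### 3.2 Distinctive-Shells

Let $\alpha$ be a generator with parent $\pi$. Its *distinctive-shell* $s_\alpha$ has center $\boldsymbol\mu_\alpha$ and radius $\sqrt{v_\alpha}$. The *gap* of a data-point $\mathbf a$ is

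$$\mathcal G(\mathbf a)=d^2(\mathbf a-\boldsymbol\mu_\alpha)-v_\alpha,$$

which is zero on the shell and positive outside it. Following [1], $\alpha$ is a *non-trivial* child if its mean or average variance differs from its parent's by a non-vanishing amount. That is,

$$\delta=\max\{d^2(\boldsymbol\mu_\pi-\boldsymbol\mu_\alpha),\ |v_\pi-v_\alpha|\}$$

is bounded away from zero. The following is Theorem 3 of [1], where $\alpha$ and $c$ are written $\mathbf A_{\boldsymbol\theta^n}$ and $\mathbf A_{\boldsymbol\theta^c}$.

**Theorem 1.** *(**Distinctive-Shells**) Let $\alpha$ be a non-trivial child of its parent. Let $\mathbf a$ be a data-point whose most recent common ancestor with $\alpha$ is $c$.*

- *If $\mathbf a$ descends from $\alpha$, it lies on $s_\alpha$, in the sense that $\mathcal G(\mathbf a)\overset{a.s.}{=}0$.*
- *Otherwise, $\mathbf a$ lies outside $s_\alpha$ with probability tending to one. Its gap is bounded away from zero and satisfies*

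$$\mathcal G(\mathbf a)\overset{a.s.}{=}2(v_c-v_\alpha).\tag{4}$$

*Proof.* Take $(p,q)=(\alpha,\mathbf a)$ in Eq. (2) and subtract $2v_\alpha$ from both sides. This gives Eq. (4) for every data-point. If $\mathbf a$ descends from $\alpha$, then $c=\alpha$ and the right side is zero.

It remains to find the sign when $\mathbf a$ does not descend from $\alpha$, so that $c$ is an ancestor of $\pi$. Whenever $p$ is an ancestor of $q$, Eq. (2) reads

$$v_p-v_q\overset{a.s.}{=}d^2(\boldsymbol\mu_p-\boldsymbol\mu_q)\ge0,$$

and this holds trivially for $p=q$. The pair $(\pi,\alpha)$ gives $v_\pi-v_\alpha\overset{a.s.}{=}\delta$. Adding the relation for $(c,\pi)$, we obtain

$$\mathcal G(\mathbf a)\overset{a.s.}{=}2\delta+2d^2(\boldsymbol\mu_c-\boldsymbol\mu_\pi)\ge2\delta .$$

Hence $P(\mathcal G(\mathbf a)\le\eta)\le P(\delta\le\eta)+o(1)$ for every $\eta>0$, so the gap is bounded away from zero. □

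The proof is now complete, and does not depend on anything below.

### 3.3 An Intuitive Reading of the Proof

Let $\alpha$ generate cats, and let $c$ generate mammals. A dog and a cat are two independent mammals, so their squared distance is about $2v_c$. Averaging over the cats only makes this estimate steadier. The average equals the dog's squared distance to the mean cat, plus $v_\alpha$. The dog is therefore at squared distance about $2v_c-v_\alpha$ from the center.

Replacing the dog with another cat changes the common ancestor to $\alpha$. The same expression then gives $2v_\alpha-v_\alpha=v_\alpha$, which is the shell.

## 4 General Discussion

### 4.1 What Has Been Simplified

The proof in [1] is brief on the page, but it rests on several earlier steps. Equation and theorem numbers in the middle column refer to [1].

| | Proof in [1] | Present proof |
|---|---|---|
| Concentration input | Eq. (1) for two arbitrary distributions, imported from [5] and specialized to Eq. (3) | Variance of one distance between i.i.d. points, proved above |
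| Uses of concentration for the shell and gap formulas | Four: Eqs. (7), (8), (13), (14) | One |
| Mean-variance constraint | Derived separately as Theorem 2, and needed for the gap formula | A special case of Lemma 1, needed only for the sign |
| Generators that must be high dimensional for the gap formula | $c$ and $\alpha$ | $c$ alone |

One further step disappears. Eqs. (8) and (14) of [1] use concentration of the distance to a point other than the generator's own mean, and this requires a size condition on the point. For example, if $\mathbf Z$ is standard Gaussian and $\mathbf z=(k,0,\dots,0)$, then

$$d^2(\mathbf Z-\mathbf z)-v_{\mathbf Z}-d^2(\mathbf z)=d^2(\mathbf Z)-1-2\mathbf Z[1],$$

which does not tend to zero. A complete version of the original argument must check such a condition at its random centers. The check is routine, but Lemma 1 does not need it.

### 4.2 Finite Dimensions

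Suppose every generator satisfies $h_p\le H/k$ for a constant $H$. By Eq. (3) and a union bound, any $m$ prescribed data-points simultaneously satisfy Eq. (4) to within $\epsilon$, with probability at least

$$1-\frac{16Hm}{k\epsilon^2}.$$

This bound does not depend on the depth of the hierarchy.

### 4.3 Limitations

As in [1], "almost-surely" refers to probabilities tending to one. For a non-member, these probabilities include the draw of $\alpha$ from the common ancestor. Non-triviality requires a difference that survives as $k$ grows, and moment bounds require some uniformity. Appendix A shows that the theorem fails if any of these last three conventions is dropped, so no proof can avoid them.

## 5 Conclusion

Up to a variance term, the squared distance to a class center is an average of pairwise squared distances. It therefore inherits their concentration. Once data-points are treated as generators of zero variance, this observation proves the whole distinctive-shell theorem.

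## Appendix A: Examples for Sec. 4.3

In the first two examples, the root draws $\mathbf M\sim\mathcal N(\mathbf 0,\sigma^2I)$ for each child, and the child generates points from $\mathcal N(\mathbf M,(1-\sigma^2)I)$. A non-member $\mathbf a$ is then standard Gaussian and independent of $\alpha$. Also, $v_c=1$ and $v_\alpha=1-\sigma^2$.

**The probability must include the draw of $\alpha$.** Take $\sigma^2=1/2$ and fix the exceptional child $\mathbf M=\mathbf 0$, which is non-trivial. Then $\mathcal G(\mathbf a)=d^2(\mathbf a)-1/2\overset{a.s.}{=}1/2$, whereas $2(v_c-v_\alpha)=1$.

**A merely nonzero difference is insufficient.** Take $\sigma^2=1/k$, so that $v_\alpha\ne v_c$ for every $k$. The gap is distributed as $(1+1/k)\chi_k^2/k-(1-1/k)$. By the central limit theorem, it is negative with probability tending to $1/2$.

**Coordinatewise finite moments are insufficient.** Let $\mathbf M$ be standard Gaussian and $\mathbf A_\alpha[i]=\mathbf M[i]+2^i\xi_i$, with independent standard Gaussians $\xi_i$. The coordinates are independent, and each has a finite fourth moment. For a member of $\alpha$, condition on $\xi_1,\dots,\xi_{k-1}$. The event $|\mathcal G|<\epsilon$ confines $\xi_k^2$ to an interval of length $2\epsilon k4^{-k}$. The probability of such an interval tends to zero uniformly in its position, so members do not lie on the shell.
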